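\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\ELU}{\ensuremath{\mathcal{ELU}}}
\newcommand{\ELH}{\ensuremath{\mathcal{ELH}}}
\newcommand{\ELHr}{\ensuremath{\mathcal{ELH}^r}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\ALCH}{\ensuremath{\mathcal{ALCH}}}
\newcommand{\ALCIH}{\ensuremath{\mathcal{ALCI}^{H}}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\Umc}{\mathcal{U}}
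\newcommand{\Wmc}{\mathcal{W}}
\newcommand{\Qmc}{\mathcal{Q}}
\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\Succ}{\mathsf{succ}}
\newcommand{\Thy}{\mathsf{Th}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\RPNP}{\mathrm{RP}^{\mathrm{NP}}}

\title{When Does a SAT Solver Suffice for PAC Learning\\ under a Description Logic Ontology?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded fitting turns a SAT solver into a PAC learner for \EL-concepts under \ELHr-ontologies. We study what \emph{any} learner can achieve with polynomial time and a SAT oracle, and prove two dichotomies, assuming that the polynomial hierarchy does not collapse. Under a fixed \ALCI-ontology, optionally with inclusions between role names, \EL-concepts are learnable if and only if the ontology is convex, that is, entails a disjunction of \EL-assertions only when it entails one of them. Under a fixed satisfiable \ALCH-ontology, the conjunctive queries whose graphs belong to a minor-closed class containing all trees are learnable if and only if the ontology is convex and the class has bounded treewidth. Data and queries may use symbols outside the ontology. Bounded fitting succeeds in all positive cases, and the negative results hold even for learners that may return arbitrary unions of conjunctive queries.
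\end{abstract}

\section{Introduction}

Writing description logic (DL) concepts by hand takes expertise, and it is often easier to say which individuals in a knowledge base should be instances of a concept and which should not. A learning algorithm then has to find a concept that agrees with these examples and also classifies new ones correctly. For \EL-concepts under \ELHr-ontologies, ten Cate, Funk, Jung, and Lutz~\cite{SPELL} achieve this by \emph{bounded fitting}. They eliminate the ontology by replacing each example with a finite universal database, and then use a SAT solver to find a fitting concept of minimum size. The result generalizes in the sense of probably approximately correct (PAC) learning. Apart from the calls to the solver, the algorithm needs only polynomial time.

They propose to extend the approach to richer ontologies, to \ELI{} and \ELU, and to conjunctive queries (CQs), and they point out two obstacles. Deciding whether there is a fitting query of a given size is \textsc{ExpTime}-complete for \ELI{} with ontologies, and $\Sigma^p_2$-complete for CQs~\cite{GLS}. These results, however, only speak about one learning strategy. A PAC learner may return a hypothesis that is much larger than necessary, or one from a more generous language. Moreover, an application comes with one particular ontology, which need not share the worst-case behavior of its DL.

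In this paper, we therefore fix the ontology and ask whether there is \emph{any} PAC learner that runs in polynomial time with a SAT oracle. If so, we speak of \emph{SAT-learnability}. As in~\cite{SPELL}, the learner has to work for all signatures. Unless we say otherwise, the negative results below assume that the polynomial hierarchy does not collapse.

Our first result classifies all \ALCI-ontologies, optionally with inclusions between role names. Such an ontology is \emph{convex} if, over every database, it entails a disjunction of \EL-assertions only when it entails one of them. We show that \EL-concepts are SAT-learnable precisely under the convex ontologies, and that the same is true of \ELU-concepts. This is not the familiar frontier of tractable reasoning: there are convex \ALC-ontologies for which query evaluation is coNP-hard in data complexity~\cite{LW}.

The positive half rests on a structural fact. For every convex ontology there is one finite database that accounts for all anonymous elements whose existence is ever entailed. Every consistent example thus has a universal database with only constantly many additional individuals, and a SAT solver can compute it. Under every non-convex ontology, in contrast, universal databases need superpolynomial size, unconditionally. For \EL-concepts and these ontologies, the two-step method of~\cite{SPELL} is hence as widely applicable as any method based on polynomially many SAT calls.

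Our second result concerns the shape of the query. Take a satisfiable \ALCH-ontology and a minor-closed class of graphs that contains all trees. The CQs whose graphs are in the class are SAT-learnable if and only if the ontology is convex and the class has bounded treewidth. In particular, CQs are not SAT-learnable even without an ontology. Bounding the treewidth, which is suggested as a remedy in~\cite{SPELL}, is thus necessary. Under a stronger assumption in the style of the exponential time hypothesis, it is necessary for every class of connected graphs, provided that hypotheses are CQs. We also show that the absence of inverse roles matters: there is a single \ELI-ontology, convex as they all are, under which \ELI-concepts are not SAT-learnable.

The lower bounds in the two dichotomies, and the one for \ELI, hold even if the learner may return any union of CQs (UCQ). For such a learner fitting is trivial, since the union of the positive examples fits whenever some UCQ does. What a SAT solver cannot deliver is generalization.

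The central arguments are in the main text and the remaining proofs are in the appendix.

\paragraph{Related Work}
Without an oracle, and unless $\mathrm{RP}=\mathrm{NP}$, there is no efficient PAC learner for \EL-concepts, CQs, or UCQs~\cite{Haussler,Kietz,IPL,tCDK}. These results say nothing about learners that have a SAT oracle, a resource studied in exact learning by Bshouty et al.~\cite{Bshouty}. Bounded fitting has recently been extended to \ALC, with finite interpretations as examples, and to more expressive concept languages~\cite{FJV25,FJV26}. The classification of individual ontologies goes back to Lutz and Wolter~\cite{LW}, see also~\cite{HLPW}. They relate convexity to the existence of minimal models and, generalizing Schaerf~\cite{Schaerf}, prove that its failure makes query evaluation coNP-hard. Finite universal databases for \ELHr{} are from~\cite{LTW}.

We borrow several ideas. Positive examples that force a hypothesis to commit to a truth value appear in~\cite{Haussler,Kietz,IPL}, and encodings of unsatisfiability by an entailed disjunction in~\cite{Schaerf,LW}. Product constructions are used against learners with large disjunctive hypotheses in~\cite{ABFKP}. Our use of grid minors follows~\cite{GSS}, and our \ELI-ontology adapts the encoding of satisfiability under a fixed ontology in~\cite{BKKPRZ}. The layering in Lemma~\ref{lem:key} is an elementary substitute for the high-girth construction in~\cite{FV}.

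\section{Preliminaries}

\paragraph{Concepts, Ontologies, Queries.}
We use standard DL semantics~\cite{Textbook}. A \emph{role} $\rho$ is a role name $r$ or an inverse $r^-$. \ALCI-concepts are built from $\top$ and concept names by $\neg$, $\sqcap$, and $\exists\rho.C$. \ELI{} omits negation, \EL{} also omits inverses, and \ELU{} adds $\sqcup$ to \EL. An \emph{\ALCIH-ontology}, or simply an \emph{ontology}, is a finite set of inclusions $C\sqsubseteq D$ between \ALCI-concepts and $r\sqsubseteq s$ between role \emph{names}. It is an \ALCH-ontology if it uses no inverses, which covers \ELHr. We write $\sqsubseteq_\Omc$ for the reflexive and transitive closure of the role inclusions in $\Omc$, and $\sig(\Omc)$ for the set of concept and role names in $\Omc$.

A \emph{database} $\Dmc$ is a finite set of assertions $A(a)$, $\top(a)$, and $r(a,b)$, and $\adom(\Dmc)$ is its set of individuals. Individuals denote themselves, and we identify databases with finite interpretations. The ontology $\Omc$ will always be clear from the context, and a \emph{model of $\Dmc$} means a model of both $\Dmc$ and $\Omc$. If there is one, $\Dmc$ is \emph{consistent}.

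All queries have one answer variable. Concepts of \EL, \ELI, and \ELU{} used as queries are called ELQs, ELIQs, and ELUQs. The first two are tree-shaped CQs, and $\Dmc_C$ is the ELQ $C$ viewed as a database. The size $\|q\|$ is the length of $q$ as a string, so subconcepts are not shared. A query is \emph{certain at $a$} in $\Dmc$ if it holds at $a$ in all models of $\Dmc$. The \emph{graph} of a CQ has the quantified variables as vertices, two of them being adjacent if they share an atom. $\CQ[\Gmc]$ is the class of CQs whose graph is in $\Gmc$.

\paragraph{Types and Standard Models.}
Let $\sub(\Omc)$ be the set of subconcepts of $\Omc$. The \emph{type} of an element in a model of $\Omc$ is the set of members of $\sub(\Omc)$ that it satisfies. Only sets that arise in this way are called types. For a role name $s$, write $t\to_s t'$ if for all $r$ with $s\sqsubseteq_\Omc r$,
\begin{itemize}
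\item $F\in t'$ and $\exists r.F\in\sub(\Omc)$ imply $\exists r.F\in t$, and
\item $F\in t$ and $\exists r^-.F\in\sub(\Omc)$ imply $\exists r^-.F\in t'$.
\end{itemize}
Let $t\to_{s^-}t'$ mean $t'\to_s t$. A \emph{demand} of $t$ is a concept $\exists\rho.F\in t$. It is an \emph{$r$-demand} if $\rho$ is a role name and $\rho\sqsubseteq_\Omc r$. The set $\Succ(t,\exists\rho.F)=\{t'\mid F\in t',\ t\to_\rho t'\}$ contains the type of every witness for the demand and is thus non-empty.

A map $\tau$ from $\adom(\Dmc)$ to types is \emph{valid} if $A\in\tau(a)$ for all $A(a)\in\Dmc$ with $A\in\sig(\Omc)$, and $\tau(a)\to_s\tau(b)$ for all $s(a,b)\in\Dmc$. A \emph{standard model} for a valid $\tau$ is built as follows. Start with $\Dmc$ and add $A(a)$ for all concept names $A\in\tau(a)$. For each $a$ and each demand $\exists\rho.F$ of $\tau(a)$, take a disjoint model of $\Omc$ with an element $d$, its \emph{root}, whose type is in $\Succ(\tau(a),\exists\rho.F)$. Attach it by a $\rho$-edge from $a$ to $d$. Finally, close under the role inclusions.

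\begin{lemma}\label{lem:std}
\begin{enumerate}
\item A standard model for $\tau$ is a model of $\Dmc$ in which each individual $a$ has type $\tau(a)$ and the attached elements keep their types.
\item Every homomorphism $g$ from $\Dmc$ to a model of $\Omc$ extends to some standard model of $\Dmc$. Hence every UCQ or ELUQ that is certain at $a$ holds at $g(a)$.
\end{enumerate}
\end{lemma}

In a standard model, the $r$-successors of an individual $a$ are the roots attached for its $r$-demands and the individuals $b$ with $s(a,b)\in\Dmc$ for some $s\sqsubseteq_\Omc r$. We call the latter the \emph{named $r$-successors} of $a$. No edge leaves a model attached for an $r$-demand, so attaching it does not change the ELQs that hold at its root.

\paragraph{Fitting and PAC Learning.}
An \emph{example} is a pair $(\Dmc,a)$ with $a\in\adom(\Dmc)$. A query \emph{labels} it positive if the query is certain at $a$, and negative otherwise. A query \emph{fits} a collection of labeled examples if it reproduces their labels. The \emph{error} of a hypothesis is the probability that it labels a random example differently from the target.

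\begin{definition}
Let $\Qmc$ and $\Hmc$ be classes of queries. $\Qmc$ is \emph{SAT-learnable by $\Hmc$ under $\Omc$} if some randomized algorithm with a SAT oracle has the following property. Let $\epsilon,\delta\in(0,1)$, let $\Sigma\supseteq\sig(\Omc)$ be a finite signature, let $q_T\in\Qmc$ be a $\Sigma$-query of size at most $s_Q$, and take any distribution over $\Sigma$-examples of size at most $s_E$. Given $\epsilon,\delta,\Sigma,s_Q,s_E$ and independent random examples labeled by $q_T$, the algorithm returns a query from $\Hmc$ that has error at most $\epsilon$ with probability at least $1-\delta$. Its sample size and running time are polynomial in $1/\epsilon$, $1/\delta$, $|\Sigma|$, $s_Q$, and $s_E$. We omit ``by $\Hmc$'' if $\Hmc=\Qmc$.
\end{definition}

\emph{Bounded fitting} searches for a fitting $\Sigma$-query in $\Qmc$ of size $1,2,3,\dots$ and returns the first one that it finds.

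\begin{prop}[{\cite[Theorem~1]{SPELL}}]\label{prop:bf}
Bounded fitting is a PAC learning algorithm with sample size $O(\frac1\epsilon\cdot\log\frac1\epsilon\cdot\log\frac1\delta\cdot\log|\Sigma|\cdot\|q_T\|)$.
\end{prop}

\paragraph{The Witness Problem.}
Let $\varphi$ be a 3CNF with $|\varphi|$ clauses, distinguished variables $x_1,\dots,x_n$, and further variables that we call \emph{$y$-variables}. We assume that $n\ge1$, that all variables occur in $\varphi$, and that no clause contains complementary literals. A word $w\in\{0,1\}^n$ is a \emph{witness} if setting each $x_\ell$ to $w_\ell$ makes $\varphi$ unsatisfiable. A given word can be checked with one SAT call, but deciding whether a witness exists is $\Sigma^p_2$-complete~\cite{Stockmeyer}. Our main assumption is $\Sigma^p_2\neq\RPNP$. If it fails, then the polynomial hierarchy collapses, by the relativized Karp--Lipton theorem~\cite{KL}.

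\section{Convexity and SAT-Learnability}

We define the property that separates the ontologies and state the main results.

\begin{definition}
An ontology is \emph{convex} if the following holds for all databases $\Dmc$, individuals $a_1,\dots,a_k\in\adom(\Dmc)$, and ELQs $C_1,\dots,C_k$ with $k\ge1$: if every model of $\Dmc$ satisfies some $C_i(a_i)$, then some $C_i$ is certain at $a_i$.
\end{definition}

This is the ABox disjunction property for ELQs of~\cite{LW}. Call a model of $\Dmc$ \emph{minimal} if every ELQ that holds in it at an individual of $\Dmc$ is certain there. Under a convex ontology, every consistent database has a minimal model by compactness, and a minimal standard model by Lemma~\ref{lem:std}.

\begin{example}\label{ex:convex}
All \ELHr- and \ELI-ontologies are convex because they have universal models. The ontology $\{A\sqsubseteq A_1\sqcup A_2\}$ is not, as the database $\{A(a)\}$ shows.
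\end{example}

\begin{theorem}\label{thm:el}
Let $\Omc$ be an \ALCIH-ontology.
\begin{enumerate}
\item If $\Omc$ is convex, then ELQs and ELUQs are both SAT-learnable under $\Omc$, using bounded fitting.
\item Otherwise, ELQs are SAT-learnable under $\Omc$ neither by UCQs nor by ELUQs, unless $\Sigma^p_2=\RPNP$.
\end{enumerate}
\end{theorem}

For ontologies without inverse roles, we can vary the shape of the queries at the same time.

\begin{theorem}\label{thm:cq}
Let $\Omc$ be a satisfiable \ALCH-ontology and $\Gmc$ a minor-closed class of graphs that contains all trees.
\begin{enumerate}
\item If $\Omc$ is convex and $\Gmc$ has bounded treewidth, then $\CQ[\Gmc]$ is SAT-learnable under $\Omc$, using bounded fitting.
\item Otherwise, $\CQ[\Gmc]$ is not SAT-learnable by UCQs under $\Omc$, unless $\Sigma^p_2=\RPNP$.
\end{enumerate}
\end{theorem}

Closure under minors can be traded for a stronger complexity assumption.

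\begin{theorem}\label{thm:eth}
Let $\Omc$ be a satisfiable \ALCIH-ontology and $\Gmc$ any class of connected graphs of unbounded treewidth. If $\CQ[\Gmc]$ is SAT-learnable by CQs under $\Omc$, then for every $\gamma>0$, a randomized algorithm with a SAT oracle decides the witness problem in time $O(2^{\gamma|\varphi|})$.
\end{theorem}

When inverse roles occur in both the ontology and the query, convexity and bounded treewidth no longer suffice.

\begin{theorem}\label{thm:eli}
There is an \ELI-ontology under which ELIQs are not SAT-learnable by UCQs, unless $\Sigma^p_2=\RPNP$.
\end{theorem}

That ontology only has inclusions of the forms $A\sqsubseteq A'$ and $A\sqsubseteq\exists\rho.A'$ with concept names $A,A'$, so it also belongs to OWL~2~QL.

\section{Universal Databases}\label{sec:univ}

A database $\Umc$ with $\adom(\Dmc)\subseteq\adom(\Umc)$ is \emph{universal for $\Dmc$} if, for all $a\in\adom(\Dmc)$, the ELQs that hold at $a$ in $\Umc$ are exactly those that are certain at $a$ in $\Dmc$. It need not be a model of the ontology.

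\begin{theorem}\label{thm:univ}
Let $\Omc$ be an \ALCIH-ontology.
\begin{enumerate}
\item If $\Omc$ is convex, then there is a constant $c_\Omc$ such that every consistent $\Dmc$ has a universal database with at most $|\adom(\Dmc)|+c_\Omc$ individuals. It can be computed from $\Dmc$ in polynomial time with a SAT oracle.
\item Otherwise, for every $n\ge1$ there is a consistent database of size polynomial in $n$ whose universal databases all have at least $2^n$ individuals.
\end{enumerate}
\end{theorem}

We prove the existence claim of Point~1 here and the rest in Appendix~\ref{app:univ}. A \emph{state} is a non-empty set $S$ of types. Let $\Thy(S)$ be the set of ELQs that hold, in all models of $\Omc$, at all elements whose type is in $S$. Define a database $\Wmc$ whose individuals are the states. It contains
\begin{itemize}
\item $\top(S)$, and $A(S)$ if $A\in t$ for all $t\in S$;
\item $r(S,S')$ if every $t\in S$ has an $r$-demand $F$ with $\Succ(t,F)\subseteq S'$.
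\end{itemize}
It is finite, uses only symbols from $\Omc$, and is closed under the role inclusions.

\begin{lemma}\label{lem:W}
An ELQ holds at $S$ in $\Wmc$ iff it belongs to $\Thy(S)$.
\end{lemma}

\begin{proof}
We use induction on the ELQ. The cases of $\top$ and $\sqcap$ are clear. A concept name that is missing from some $t\in S$ is false at $a$ in a standard model of $\{\top(a)\}$ with $\tau(a)=t$, which settles concept names.

Suppose that $r(S,S')\in\Wmc$ and $C\in\Thy(S')$. An element with type in $S$ has an $r$-successor with type in $S'$, so $\exists r.C\in\Thy(S)$. Conversely, let $\exists r.C\in\Thy(S)$ and put $S'=\{t'\mid C\in\Thy(\{t'\})\}$. Assume that some $t\in S$ has no $r$-demand $F$ with $\Succ(t,F)\subseteq S'$. Then we can build a standard model of $\{\top(a)\}$ with $\tau(a)=t$ in which $C$ fails at all roots attached for $r$-demands. This refutes $\exists r.C$ at $a$, a contradiction. Hence $S'$ is a state, $r(S,S')\in\Wmc$, and $C\in\Thy(S')$.
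\end{proof}

The next lemma says that $\Wmc$ supplies all anonymous witnesses that are ever needed. One would like to prove it by exchanging the models attached to one individual in a minimal model. If that individual lies on a cycle, however, the exchange may affect its named successors. We therefore first remove all cycles.

\begin{lemma}\label{lem:key}
Let $\Omc$ be convex, $\Dmc$ consistent, and the ELQ $\exists r.C$ certain at $a$. Then
\begin{enumerate}
\item $C$ is certain at a named $r$-successor of $a$, or
\item there is a state $S$ with $C\in\Thy(S)$ such that $\exists r.C'$ is certain at $a$ for all $C'\in\Thy(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omc'=\Omc\cup\{\exists r.C\sqsubseteq\top\}$. It has the same models as $\Omc$, but its types record $\exists r.C$. Let $L$ exceed the number of maps from $\adom(\Dmc)$ to types of $\Omc'$. The database $\Dmc^L$ has the individuals $(b,i)$ with $b\in\adom(\Dmc)$ and $1\le i\le L$. It contains $\top(b,i)$, the assertion $A(b,i)$ if $A(b)\in\Dmc$, and
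\[
s\big((b,i),(b',j)\big)\quad\text{if } s(b,b')\in\Dmc \text{ and } i<j.
\]
Projection is a homomorphism to $\Dmc$. By Lemma~\ref{lem:std}, $\Dmc^L$ is consistent, and an ELQ that is certain at $(b,i)$ in $\Dmc^L$ is certain at $b$ in $\Dmc$.

In any model of $\Dmc^L$, two levels $i<j$ induce the same map $\tau'$ from $\adom(\Dmc)$ to types of $\Omc'$. The edges from level $i$ to level $j$ show that $\tau'$ is valid for $\Dmc$. Since $\exists r.C$ is certain at $a$, Lemma~\ref{lem:std} gives $\exists r.C\in\tau'(a)$. Thus every model of $\Dmc^L$ satisfies $\exists r.C$ at some copy of $a$. By convexity, $\exists r.C$ is certain at one copy $a'$.

Let $\Imc$ be a minimal standard model of $\Dmc^L$, for a map $\tau$ to types of $\Omc$. If $C$ holds in $\Imc$ at a named $r$-successor of $a'$, then it is certain there, and projection yields Point~1. Assume that this is not so.

We claim that $C\in\Thy(\Succ(\tau(a'),F))$ for some $r$-demand $F$ of $\tau(a')$. Otherwise, we can replace the models attached for the $r$-demands of $a'$ by models whose roots violate $C$. Levels increase along the edges of $\Dmc^L$, so no directed path leads from a named successor of $a'$ to a replaced model. Hence $C$ still fails at all named $r$-successors. We obtain a standard model that refutes $\exists r.C$ at $a'$, a contradiction.

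Let $S=\Succ(\tau(a'),F)$ for such an $F$. In $\Imc$, the individual $a'$ has an $r$-successor with type in $S$, so it satisfies $\exists r.C'$ for all $C'\in\Thy(S)$. Minimality and projection yield Point~2.
\end{proof}

Now let $\Umc_\Dmc$ consist of $\Dmc$, $\Wmc$, and the following assertions for all $a\in\adom(\Dmc)$:
\begin{itemize}
\item $A(a)$ if $A$ is certain at $a$;
\item $r(a,b)$ if $b$ is a named $r$-successor of $a$;
\item $r(a,S)$ if $r\in\sig(\Omc)$ and $\exists r.C$ is certain at $a$ for all $C\in\Thy(S)$.
\end{itemize}
By induction and Lemma~\ref{lem:W}, every ELQ that holds at $a$ in $\Umc_\Dmc$ is certain. The converse follows by induction from Lemmas~\ref{lem:W} and~\ref{lem:key}; note that the proof of the latter reaches Point~2 only if there is an $r$-demand, and thus $r\in\sig(\Omc)$. So $\Umc_\Dmc$ is universal for $\Dmc$, and $c_\Omc$ is the number of states.

\begin{proof}[Proof of Point~1 of Theorem~\ref{thm:el}]
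A database is consistent iff it has a valid map to types, which the oracle can decide. Every query labels the inconsistent examples positive, so we discard them. We replace each remaining $\Dmc$ with $\Umc_\Dmc$. An ELUQ is equivalent to a finite union of ELQs. By convexity, it is thus certain at $a$ iff it holds at $a$ in $\Umc_\Dmc$, and the latter can be checked in polynomial time. A fitting ELQ or ELUQ of a given size can therefore be found with polynomially many oracle calls. Bounded fitting stops by round $\|q_T\|$, and Proposition~\ref{prop:bf} applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our reductions construct labeled examples from a formula $\varphi$ without knowing a witness. If there is a witness, then a small target produces these labels, and a witness can be read off from the syntax of every accurate hypothesis. The hypothesis is never evaluated, which matters because its evaluation may be beyond the oracle.

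Let $\Omc$ be satisfiable. By the finite model property, we can fix a finite model of $\Omc$ over $\sig(\Omc)$ with a distinguished element. To \emph{pad} an individual means to add a new copy of this model and identify the distinguished element with the individual. Maps between padded individuals are tacitly extended to their paddings. We often use that a disjoint union of models of $\Omc$ is a model of $\Omc$, and remains one if assertions over symbols outside $\sig(\Omc)$ are added or removed.

\paragraph{Challenges.}
A \emph{marked query} $K$ is a connected set of atoms with a non-empty set of marked variables. We write $K\to(\Imc,E)$ if some homomorphism from $K$ to $\Imc$ sends all marked variables into the set $E$.

\begin{definition}
A \emph{challenge} for $\varphi$ consists of databases $P_1,\dots,P_m$ with sets $E_i\subseteq\adom(P_i)$ of \emph{entries}, a database $N$ with sets $B\subseteq B^+\subseteq\adom(N)$, connected CQs $q_w$ for $w\in\{0,1\}^n$ over the symbols of these databases, and a map $\dec$ from marked queries to $\{0,1\}^n$, subject to the following conditions.
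\begin{enumerate}
\item[(C1)] If $w$ is a witness, then every model of every $P_i$ satisfies $q_w$ at some entry, and some model of $N$ satisfies $q_w$ at no element of $B$.
\item[(C2)] For every model $\Mmc$ of $N$, there are models $\Imc_1,\dots,\Imc_m$ of $\Omc$ and homomorphisms from $P_i$ to $\Imc_i$ that fix the entries, such that
\begin{enumerate}
\item[(a)] each $\Imc_i$ has a homomorphism to $\Mmc$ that sends $E_i$ into $B^+$;
\item[(b)] if $K\to(\Imc_i,E_i)$ for all $i$ and $K\not\to(\Mmc,B)$, then $\dec(K)$ is a witness.
\end{enumerate}
\end{enumerate}
\end{definition}

A UCQ can simply list $P_1,\dots,P_m$. To prevent this, we combine $R$ independent choices among them in one example. Let $c,e_1,\dots,e_R$ be fresh role names. For $\bar\imath=(i_1,\dots,i_R)\in\{1,\dots,m\}^R$, the database $P_{\bar\imath}$ consists of disjoint copies of $P_{i_1},\dots,P_{i_R}$, the assertion $c(a,u)$ for new individuals $a,u$, and $e_j(u,b)$ for each entry $b$ of the $j$-th copy. The database $N^*$ extends $N$ by padded individuals $a,u_1,\dots,u_R$ and, for all $j$, the assertions
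\[
c(a,u_j),\qquad e_j(u_j,b)\ \text{ for } b\in B,\qquad e_{j'}(u_j,b)\ \text{ for } j'\ne j \text{ and } b\in B^+.
\]
The targets are the CQs $q^*_w=\exists c.\bigsqcap_{j}\exists e_j.q_w$, formed with disjoint copies of $q_w$.

Deleting all atoms over $c,e_1,\dots,e_R$ from a CQ splits it into connected components, where a variable $z$ without remaining atoms counts as the component $\top(z)$. A component is a \emph{$j$-block} if it contains the second argument of some $e_j$-atom. We view it as a marked query by marking all such arguments. The \emph{blocks} of a UCQ are the $j$-blocks of its disjuncts, for all $j$.

\begin{lemma}\label{lem:amp}
\begin{enumerate}
\item If $w$ is a witness, then $q_w^*$ labels all $(P_{\bar\imath},a)$ positive and $(N^*,a)$ negative.
\item Let $h$ be a UCQ with $k$ disjuncts that labels $(N^*,a)$ negative. If $\dec(K)$ is a witness for no block $K$ of $h$, then $h$ labels at most a fraction $k(1-1/m)^R$ of the examples $(P_{\bar\imath},a)$ positive.
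\end{enumerate}
\end{lemma}

\begin{proof}
In Point~1, the positive labels are immediate from (C1). For the negative label, take the model of $N$ from (C1), with the fresh roles empty, and add the remaining assertions of $N^*$. A match of $q^*_w$ passes through some $u_j$. It then maps the $j$-th copy of $q_w$ into the model of $N$ at an element of $B$, which is impossible.

For Point~2, let $\Mmc$ be a model of $N^*$ in which $h$ fails at $a$, and take $\Imc_1,\dots,\Imc_m$ from (C2). We may assume that the fresh roles are empty in these models, since deleting them preserves (C2). Form $\Imc_{\bar\imath}$ from the $\Imc_i$ as $P_{\bar\imath}$ was formed from the $P_i$, and pad $a$ and $u$. This is a model of $\Omc$ to which $P_{\bar\imath}$ maps. By Lemma~\ref{lem:std}, it suffices to show that each disjunct $q$ of $h$ holds at $a$ in at most a fraction $(1-1/m)^R$ of the $\Imc_{\bar\imath}$.

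We may assume that $q$ has a match $g$ at $a$ in some $\Imc_{\bar\imath}$. Every such match sends each $j$-block into the $j$-th copy, with the marked variables on entries. So a $j$-block does not contain the answer variable, and the only deleted atoms that touch it are $e_j$-atoms whose first argument is sent to $u$.

We claim that for every $j$, there is a $j$-block $K_j$ with $K_j\not\to(\Mmc,B)$. Suppose that this fails for $j$. Map $\Imc_{\bar\imath}$ to $\Mmc$ by sending $a$ to $a$, $u$ to $u_j$, and the copies as in (C2a). This preserves everything except possibly the $e_j$-edges. Compose $g$ with this map, and then redefine the result on each $j$-block $K$ by a homomorphism witnessing $K\to(\Mmc,B)$. Now the $e_j$-atoms are satisfied as well. Thus $q$ holds at $a$ in $\Mmc$, a contradiction.

As $\dec(K_j)$ is no witness, (C2b) gives an index $i^*_j$ with $K_j\not\to(\Imc_{i^*_j},E_{i^*_j})$. Hence $q$ can hold at $a$ in $\Imc_{\bar\imath}$ only if $i_j\ne i^*_j$ for all $j$.
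\end{proof}

\begin{lemma}\label{lem:red}
Suppose that challenges can be constructed from $\varphi$ in polynomial time, with $\dec$ computable in polynomial time and all $q_w$ of polynomial size. Let $\Qmc$ contain all $q_w^*$, for all $R$. If $\Qmc$ is SAT-learnable by UCQs under $\Omc$, then $\Sigma^p_2=\RPNP$.
\end{lemma}

\begin{proof}
Repeating databases, we may assume that $m$ is a power of two. Put $R=m|\varphi|$. Draw the negative example $(N^*,a)$ with probability $1/2$, and otherwise a uniformly random positive example $(P_{\bar\imath},a)$. Run the learner on such examples with $\epsilon=\delta=1/4$, stopping it at its time bound. Accept iff it returns a UCQ $h$ with a block $K$ such that $\dec(K)$ is a witness, as checked by the oracle.

We never accept if there is no witness. If there is one, then the labels are those of a target of polynomial size. With probability at least $3/4$, the hypothesis $h$ then labels $(N^*,a)$ negative and at least half of the $(P_{\bar\imath},a)$ positive. Since $\|h\|$ is polynomial in $|\varphi|$, we have $\|h\|(1-1/m)^R\le\|h\|\cdot2^{-|\varphi|}<1/2$ for all large $\varphi$. By Lemma~\ref{lem:amp}, we accept.
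\end{proof}

\paragraph{Non-Convex Ontologies.}
We first bring a violation of convexity into a normal form.

\begin{lemma}\label{lem:switch}
If $\Omc$ is not convex, then there are a database $G$, individuals $g_0,g_1\in\adom(G)$, and an ELQ $Z$ such that every model of $G$ satisfies $Z(g_0)$ or $Z(g_1)$, and for each $b\in\{0,1\}$, some finite model $G_b$ of $G$ satisfies $Z(g_b)$ but not $Z(g_{1-b})$.
\end{lemma}

\begin{example}
For $\{A\sqsubseteq A_1\sqcup A_2\}$, take $Z=\exists s_1.A_1\sqcap\exists s_2.A_2$ and
\[
G=\{A(a),\,A_1(a_1),\,A_2(a_2),\ s_1(g_0,a),\,s_2(g_0,a_2),\ s_1(g_1,a_1),\,s_2(g_1,a)\}.
\]
Adding $A_1(a)$ gives $G_0$ and adding $A_2(a)$ gives $G_1$.
\end{example}

We use $G$ in two ways. In the positive examples, it ranges over the values of the $y$-variables. In the negative example, it forces each model to select a word $w$.

\begin{proof}[Proof of Point~2 of Theorem~\ref{thm:el} for UCQs]
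We construct a challenge in which each $q_w$ is an ELQ. Let $\Gamma$ be the set of symbols in $\Omc,G,G_0,G_1,Z$, and let $r_0,r_1,p_0,\dots,p_3$ be role names outside $\Gamma$. Put $q_w=C_0$, where
\[
C_n=\exists p_1.Z\sqcap\exists p_2.Z\sqcap\exists p_3.Z,\qquad
C_{\ell-1}=\exists r_{w_\ell}.(\exists p_0.Z\sqcap C_\ell).
\]

\emph{Positive databases.} A \emph{stub} is a private copy of $\Dmc_Z$, entered at its root. For a 3CNF $\psi$, the database $P_\psi$ contains a copy $G^y$ of $G$ for each $y$-variable $y$ of $\psi$. For each clause $\kappa$, it contains a chain of individuals $\kappa_0,\dots,\kappa_n$ with entry $\kappa_0$ and the following edges:
\begin{itemize}
\item $r_b(\kappa_{\ell-1},\kappa_\ell)$ for $1\le\ell\le n$ and $b\in\{0,1\}$, unless $x_\ell=b$ satisfies $\kappa$;
\item a $p_0$-edge from each $\kappa_\ell$ with $\ell\ge1$ to a stub;
\item for $j=1,2,3$, the edge $p_j(\kappa_n,g^y_b)$ if $\kappa$ has a $j$-th literal that is over a $y$-variable $y$ and falsified by $y=b$, and otherwise a $p_j$-edge from $\kappa_n$ to a stub.
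\end{itemize}
The challenge uses $P_\varphi$ and, for $1\le\ell\le n$, the database $P_{\psi_\ell}$ for the two-clause formula $\psi_\ell=x_\ell\wedge\neg x_\ell$.

\emph{Negative database.} $N$ contains disjoint copies of $G_0$ and $G_1$, and copies $G^1,\dots,G^n$ of $G$. Let $\Omega$ be the set of all copies of $g_0$ and $g_1$ in them. We call $g_1$ in $G_0$ and $g_0$ in $G_1$ the \emph{false points}. Further, $N$ has padded individuals
\[
d_0,\dots,d_{n-1},\qquad f_1,f_2,f_3,\qquad o_{\ell,b}\ \ (1\le\ell\le n,\ b\in\{0,1\}),\qquad \omega.
\]
There are both an $r_0$-edge and an $r_1$-edge from $d_{\ell-1}$ to $d_\ell$ for $1\le\ell<n$, from $d_{n-1}$ to each $f_j$, from each $o_{\ell,b}$ to $\omega$, and from $\omega$ to itself. There is also the edge $r_{1-b}(d_{\ell-1},o_{\ell,b})$. Each padded individual has $p_0$-, $p_1$-, $p_2$-, and $p_3$-edges to all of $\Omega$, with two exceptions: the $p_j$-successors of $f_j$ are only the false points, and the only $p_0$-successor of $o_{\ell,b}$ is $g^\ell_b$. Put $B=\{d_0\}$ and $B^+=\{d_0,\omega\}$.

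\emph{Condition (C1).} Let $w$ be a witness and $\psi\in\{\varphi,\psi_1,\dots,\psi_n\}$. Given a model of $P_\psi$, assign to each $y$ a value $b$ such that $Z(g^y_b)$ holds. Together with $w$, this falsifies some clause $\kappa$, and $q_w$ holds at $\kappa_0$.

For any word $w$, let $\Mmc_w$ be the model of $N$ obtained by extending each $G^\ell$ to $G_{w_\ell}$. A match of $q_w$ at $d_0$ cannot move from $d_{\ell-1}$ to $o_{\ell,1-w_\ell}$, because $Z$ fails at $g^\ell_{1-w_\ell}$. So it reaches some $f_j$, where $\exists p_j.Z$ fails. Thus $q_w$ fails at $d_0$ in $\Mmc_w$.

\emph{Condition (C2).} Let $\Mmc$ be a model of $N$. Choose $w$ such that $Z(g^\ell_{w_\ell})$ holds in $\Mmc$ for all $\ell$. Choose an assignment $\eta$ to the $y$-variables that satisfies $\varphi$ together with $w$ if $w$ is no witness, and an arbitrary one otherwise. Obtain $\Imc_\psi$ from $P_\psi$ as follows:
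\begin{itemize}
\item pad all $\kappa_\ell$ and extend each $G^y$ to $G_{\eta(y)}$;
\item replace the $p_0$-stub of $\kappa_\ell$ by a copy of the $\Gamma$-reduct of $\Mmc$, entered at $g^\ell_{w_\ell}$;
\item replace every other stub by a copy of $G_0$, entered at $g_0$.
\end{itemize}
This is a model of $\Omc$, and $P_\psi$ maps to it with the entries fixed.

To map $\Imc_\psi$ to $\Mmc$, send the copies of $G_0$ and $G_1$ to those in $N$ and the copies of the reduct back to $\Mmc$. All $p_j$-edges then end in $\Omega$. Each chain can be mapped, independently of the others, along one of three routes.
\begin{enumerate}
\item[(i)] Send all $\kappa_i$ to $\omega$. This preserves all edges.
\item[(ii)] For some $\ell$, send $\kappa_i$ to $d_i$ if $i<\ell$, to $o_{\ell,w_\ell}$ if $i=\ell$, and to $\omega$ if $i>\ell$. This preserves all edges except possibly $r_{w_\ell}(\kappa_{\ell-1},\kappa_\ell)$.
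\item[(iii)] For some $j$, send $\kappa_i$ to $d_i$ if $i<n$, and $\kappa_n$ to $f_j$. This preserves all edges if the $p_j$-successor of $\kappa_n$ is sent to a false point.
\end{enumerate}
Route (i) proves (C2a).

Define the \emph{level} of a variable in a marked query $K$ by choosing a path to it from a marked variable and counting the $r_0$- and $r_1$-atoms on the path, positively if they are traversed forwards and negatively otherwise. Let the $\ell$-th bit of $\dec(K)$ be $1$ iff some $r_1$-atom ends at level $\ell$.

Let $K$ satisfy the premise of (C2b). The formula $\psi_\ell$ has no $y$-variables, so the two chains of $\Imc_{\psi_\ell}$ are disconnected. A homomorphism from $K$ that sends the marked variables to entries therefore uses only one chain, and it sends each variable of level $i$ to $\kappa_i$, its padding, or one of its replaced stubs. Some $r_{w_\ell}$-atom of $K$ must end at level $\ell$, as otherwise Route (ii) gives $K\to(\Mmc,B)$. Each of the two chains has only one edge from $\kappa_{\ell-1}$ to $\kappa_\ell$, so no $r_{1-w_\ell}$-atom ends at level $\ell$. This holds for all $\ell$, and thus $\dec(K)=w$.

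Finally, assume that $w$ is no witness, and consider a clause $\kappa$ of $\varphi$. If some $x_\ell=w_\ell$ satisfies $\kappa$, then Route (ii) preserves all edges of its chain. Otherwise $\eta$ satisfies its $j$-th literal for some $j$, and Route (iii) does. We obtain a homomorphism from $\Imc_\varphi$ to $\Mmc$ that sends all entries to $d_0$. This contradicts $K\not\to(\Mmc,B)$. Hence (C2b) holds, and Lemma~\ref{lem:red} applies.
\end{proof}

ELUQs can be exponentially more succinct than UCQs and need a separate argument. Appendix~\ref{app:elu} gives one that uses only two examples and a signature that depends only on $\Omc$.

\section{Conclusion and Future Work}

Assuming $\Sigma^p_2\ne\RPNP$, convexity characterizes the \ALCIH-ontologies under which \EL- and \ELU-concepts are SAT-learnable. Under satisfiable \ALCH-ontologies, convexity and bounded treewidth do the same for CQs over minor-closed graph classes that contain all trees. In these settings, bounded fitting succeeds whenever any learner does.

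Our upper bounds treat the ontology as a constant, and $\Wmc$ may be doubly exponential in its size. We have not investigated how much of $\Wmc$ is needed in practice. Theorem~\ref{thm:eli} shows that ELIQs call for a finer criterion than convexity, and we do not know which one. Number restrictions are also open, as they invalidate the layering in Lemma~\ref{lem:key}. Finally, our lower bounds depend on the hypothesis language. They do not cover learners that return arbitrary programs with access to a SAT oracle.

\appendix

\section{Proof of Lemmas~\ref{lem:std} and~\ref{lem:switch}}

\begin{proof}[Proof of Lemma~\ref{lem:std}]
For Point~1, we show by induction on $F\in\sub(\Omc)$ that $F$ holds at an element iff it is in the intended type of that element. Only existential restrictions need attention. Every demand has a witness by construction. Conversely, suppose that an element has a $\rho$-successor whose intended type contains $F$, and that $\exists\rho.F\in\sub(\Omc)$. Either the edge lies inside an attached model, or it derives by role inclusions from an $s$-edge whose endpoints have types related by $\to_s$. In both cases $\exists\rho.F$ is in the intended type. All types respect the concept inclusions, and the role inclusions hold by construction.

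For Point~2, let $g$ map $\Dmc$ to the model $\Imc$ of $\Omc$, and let $\tau(a)$ be the type of $g(a)$. Then $\tau$ is valid. For each demand of $\tau(a)$, attach a copy of $\Imc$ whose root is a witness for that demand at $g(a)$. Extend $g$ by sending each copy back to $\Imc$. The last claim follows because UCQs and ELUQs are preserved by homomorphisms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Let $\Dmc$ and $C_1(a_1),\dots,C_k(a_k)$ violate convexity, with $k$ minimal. Then $k\ge2$, and for each $j$, some model $\Jmc_j$ of $\Dmc$ satisfies $C_j(a_j)$ and none of the other assertions $C_i(a_i)$. By the finite model property, we may take $\Jmc_j$ to be a database.

Let $G$ contain $\Dmc$ and a disjoint copy $\Jmc'_i$ of each $\Jmc_i$, in which $a_i$ is called $a'_i$. Using fresh role names $s_0,\dots,s_k$ and new individuals $g_0,g_1,v_1,\dots,v_k$, add
\[
s_j(v_j,a_j),\qquad s_i(v_j,a'_i)\ \text{ for } i\neq j,\qquad s_0(g_0,v_1),\qquad s_0(g_1,v_j)\ \text{ for } j\ge2,
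\]
where $1\le i,j\le k$. Put $Z=\exists s_0.\bigsqcap_{i=1}^k\exists s_i.C_i$. Every model of $G$ satisfies some $C_j(a_j)$, hence the conjunction at $v_j$, and hence $Z(g_0)$ or $Z(g_1)$. Obtain $G_b$ from $G$ by extending $\Dmc$ to $\Jmc_{b+1}$ and padding the new individuals. In this model, the conjunction holds at $v_j$ iff $j=b+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

\paragraph{Computing $\Umc_\Dmc$.}
A concept name outside $\sig(\Omc)$ is certain only where it is asserted. A concept name $A\in\sig(\Omc)$ fails to be certain at $a$ iff $A\notin\tau(a)$ for some valid $\tau$, which is an NP condition. It remains to show that $r(a,S)\notin\Umc_\Dmc$ is an NP condition too, although $\Thy(S)$ is infinite.

The \emph{profile} of an element is the set of states $S$ such that the element satisfies all of $\Thy(S)$. In a standard model, an individual $b$ has finitely many $r$-successors. Since $\Thy(S)$ contains $\top$ and is closed under conjunction, we have:
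\begin{itemize}
\item[$(\ast)$] $b$ satisfies $\exists r.C$ for all $C\in\Thy(S)$ iff some $r$-successor of $b$ has $S$ in its profile.
\end{itemize}
By Lemma~\ref{lem:std}, for $r\in\sig(\Omc)$ we thus have $r(a,S)\notin\Umc_\Dmc$ iff there is a standard model in which no $r$-successor of $a$ has $S$ in its profile.

The pairs of a type and a profile that occur together at an element of a model of $\Omc$ form a finite table. It depends only on $\Omc$ and is built into the algorithm. Guess a valid $\tau$. For each individual $b$ and each demand $F$ of $\tau(b)$ over a role name, guess a pair from the table whose type is in $\Succ(\tau(b),F)$. Every standard model gives rise to a guess, and every guess is realized by the roots in some standard model.

The guess determines the profiles of the individuals. Let $\pi$ assign to each root its guessed profile, and extend $\pi$ to the individuals in the greatest way such that $S\in\pi(b)$ implies the following:
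\begin{itemize}
\item $A\in\tau(b)$ for all concept names $A$ with $A(S)\in\Wmc$;
\item for all $r(S,S')\in\Wmc$, there is an $r$-successor $d$ of $b$ with $S'\in\pi(d)$.
\end{itemize}
This extension can be computed in polynomial time by iterated deletion. The true profiles satisfy both conditions, by Lemma~\ref{lem:W} and $(\ast)$. Conversely, an induction on ELQs shows that if $S\in\pi(b)$, then every ELQ that holds at $S$ in $\Wmc$ holds at $b$. So $\pi(b)$ is the true profile of $b$, and the condition can be verified in polynomial time.

\paragraph{Non-Convex Ontologies.}
Using the $y$-variables for the gates of a circuit, construct a 3CNF $\varphi$ with $O(n)$ clauses and distinguished variables $x_1,\dots,x_{2n}$ whose witnesses are exactly the words $vv$ with $v\in\{0,1\}^n$. Let $\Dmc$ be the database $P_\varphi$ from Section~\ref{sec:lower}, extended by a new individual $a$ with $c$-edges to all entries.

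If $w$ is a witness, then $\exists c.q_w$ is certain at $a$ by (C1). If it is not, then the proof of (C2), applied to $\Mmc_w$, gives a homomorphism from $P_\varphi$ to $\Mmc_w$ that sends all entries to $d_0$. Extend $\Mmc_w$ by a padded $a$ and $c(a,d_0)$. There, $\exists c.q_w$ fails at $a$. By Lemma~\ref{lem:std}, $\Dmc$ is consistent and $\exists c.q_w$ is not certain at $a$.

Let $\Umc$ be universal for $\Dmc$. For each $v$, fix a match of $\exists c.q_{vv}$ at $a$ in $\Umc$, and let $b_v$ be the individual reached after the $c$-edge and the first $n$ edges over $r_0,r_1$. If $b_v=b_{v'}$, then the two matches combine into a match of $\exists c.q_{vv'}$, and so $v=v'$. Hence $\Umc$ has at least $2^n$ individuals. \qed

\section{Proof of Theorem~\ref{thm:el} for ELUQ Hypotheses}\label{app:elu}

We reuse the construction of Section~\ref{sec:lower}. The positive example is $P_\varphi$ with $c$-edges from a new individual $a$ to all entries. The negative example is $N$ with a padded $a$ and $c(a,d_0)$. Both have the distinguished individual $a$ and probability $1/2$. For each witness $w$, the ELQ $\exists c.q_w$ produces these labels. An ELUQ $h$ with error at most $1/4$ fits both examples.

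The \emph{word} of a node in the syntax tree of $h$ is the sequence of the indices $b$ of the restrictions $\exists r_b$ above it, ignoring all other roles. We show that one of these at most $\|h\|$ words is a witness. Testing them with the oracle then gives $\Sigma^p_2=\RPNP$ as in Lemma~\ref{lem:red}.

Let $\Mmc$ be a model of the negative example in which $h$ fails at $a$. Choose $w$ and $\Imc_\varphi$ as in the proof of (C2), and let $\Imc$ extend $\Imc_\varphi$ by a padded $a$ with $c$-edges to the entries. By Lemma~\ref{lem:std}, $h$ holds at $a$ in $\Imc$. If $w$ were no witness, Routes (ii) and (iii) would give a homomorphism from $\Imc$ to $\Mmc$ that fixes $a$. So $w$ is a witness.

By selecting one disjunct from each disjunction in $h$, we find an ELQ $C$ that implies $h$ and has a match $g$ at $a$ in $\Imc$. The words of its variables are words of $h$. Suppose that none of them is $w$. A variable that $g$ sends to $\kappa_i$ or its padding has a word $v$ of length $i$. Send it instead to the corresponding element in the padding of
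\[
\begin{cases}
d_i & \text{if $v$ is a prefix of $w$, in which case $i<n$,}\\
o_{i,w_i} & \text{if $v$ first differs from $w$ at position $i$,}\\
\omega & \text{if $v$ differs from $w$ earlier.}
\end{cases}
\]
Variables sent to the padding of $a$ go to the padding of $a$ in $\Mmc$. The remaining variables are sent by $g$ to copies of $G_0$, $G_1$, or the reduct of $\Mmc$, and we map these copies to $\Mmc$ as before. Atoms over $r_0,r_1$ are preserved, since $r_{1-w_i}(d_{i-1},o_{i,w_i})$ is in $N$ and all other required steps have both edges. The $p_0$-atoms at $o_{i,w_i}$ end in $g^i_{w_i}$, and all other $p_j$-atoms end in $\Omega$ and are not affected by the two exceptions. Atoms over $c$ and $\Gamma$ are clearly preserved. So $C$, and with it $h$, holds at $a$ in $\Mmc$, a contradiction. \qed

\section{Proof of Theorems~\ref{thm:cq} and~\ref{thm:eth}}

We use the following known results. For fixed $k$, deciding whether a CQ whose graph has treewidth at most $k$ is certain at an individual under an \ELH-ontology is in polynomial time in combined complexity~\cite{BOSX}; see also~\cite[Proposition~2]{BFLP}. Membership in a minor-closed class of graphs is decidable in polynomial time. Every class of unbounded treewidth has members with arbitrarily large grid minors, and contains all planar graphs if it is minor-closed~\cite{RS}.

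\paragraph{Upper Bound.}
Without inverse roles, the certain ELQs determine the certain CQs.

\begin{lemma}\label{lem:forest}
Let $\Omc$ be an \ALCH-ontology and let $\Dmc$ have a minimal model. A CQ $q$ is certain at $a$ iff there are ELQs $C_b$ for $b\in\adom(\Dmc)$, each certain at $b$ and using only concept names from $q$, such that $q$ holds at $a$ in the following database: take the role assertions of $\Dmc$, attach $\Dmc_{C_b}$ with its root at each $b$, and close under the role inclusions.
\end{lemma}

\begin{proof}
Such a database maps to every model of $\Dmc$, fixing the individuals of $\Dmc$. This proves ``if''. For the converse, let $\Imc$ be a minimal model. Take the role assertions of $\Dmc$ and attach at each $b$ the tree of all directed paths $b\,s_1d_1\cdots s_kd_k$ in $\Imc$. A path satisfies the concept names of its last element and is an $s_k$-successor of its predecessor. Close under the role inclusions. Sending each path to its last element is a bisimulation with $\Imc$. As $\Omc$ has no inverse roles, we have obtained a model of $\Dmc$. A match of $q$ in it uses a finite initial part of each tree. Restricted to the concept names of $q$, this part is an ELQ $C_b$ that holds at $b$ in $\Imc$ and is thus certain.
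\end{proof}

Let $\Omc$ be a convex \ALCH-ontology and $\Dmc$ consistent. Take concept names $X_S$ and $X_{r,S}$ outside $\Sigma$, for states $S$ and $r\in\sig(\Omc)$. The \ELH-ontology $\widehat\Omc$ consists of the role inclusions of $\Omc$ and
\[
X_{r,S}\sqsubseteq\exists r.X_S,\qquad X_S\sqsubseteq A\ \text{ for } A(S)\in\Wmc,\qquad X_S\sqsubseteq\exists r.X_{S'}\ \text{ for } r(S,S')\in\Wmc.
\]
Let $\widehat\Dmc$ extend $\Dmc$, for all $a\in\adom(\Dmc)$, by the concept assertions $A(a)\in\Umc_\Dmc$ and by $X_{r,S}(a)$ for $r(a,S)\in\Umc_\Dmc$. Adding all $X_S(S)$ to $\Umc_\Dmc\cup\widehat\Dmc$ gives a model of $\widehat\Dmc$ and $\widehat\Omc$. It has a simulation into every other such model, relating each $a$ to itself and each $S$ to all instances of $X_S$. Hence it is minimal, and $(\widehat\Dmc,\widehat\Omc)$ and $(\Dmc,\Omc)$ have the same certain ELQs without the new names. They also have the same role assertions and role inclusions. By Lemma~\ref{lem:forest}, they have the same certain $\Sigma$-CQs.

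For Point~1 of Theorem~\ref{thm:cq}, discard the inconsistent examples and compute $\widehat\Dmc$ for the others, using the oracle. By the cited results, we can now check in polynomial time whether a given CQ is in $\CQ[\Gmc]$ and fits. So the oracle can carry out each round of bounded fitting, and Proposition~\ref{prop:bf} applies.

\paragraph{A Challenge from a Grid Minor.}
Let $\Omc$ be satisfiable and let $H$ be a connected graph with a $k\times k$ grid minor, given by branch sets $V_{ij}$. Orient its edges and fix a vertex $v_0$. We use a fresh role name $r$ and fresh concept names $A_v$ and $X_{\ell,b}$. The database $Q$ contains $r(v,v')$ for each edge, and $A_v(v)$ and all $X_{\ell,b}(v)$ for each vertex $v$. Deleting the concept names $X_{\ell,1-w_\ell}$ for all $\ell$ gives $Q_w$, and $q_w$ is $Q_w$ with answer variable $v_0$.

For $1\le\ell\le n$, the database $P_\ell$ consists of two disjoint copies of $Q$, one without $X_{\ell,0}$ and the other without $X_{\ell,1}$. All individuals are padded, and the entries are the two copies of $v_0$.

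Split the clauses of $\varphi$ into $k$ groups of at most $\lceil|\varphi|/k\rceil$ clauses. For $v\in V_{ij}$, let $\varphi_v$ consist of groups $i$ and $j$. For all other vertices, let $\varphi_v$ be empty. $N$ has an individual $(v,\alpha)$ for each assignment $\alpha$ to the variables of $\varphi_v$ that satisfies $\varphi_v$, and it contains
\begin{itemize}
\item $A_v(v,\alpha)$, and $X_{\ell,b}(v,\alpha)$ unless $\alpha$ sets $x_\ell$ to $1-b$;
\item $r((v,\alpha),(v',\alpha'))$ if $r(v,v')\in Q$ and $\alpha,\alpha'$ agree on their common variables.
\end{itemize}
Add a disjoint copy of $Q$ and pad all individuals. Let $B$ consist of all $(v_0,\alpha)$, and let $B^+$ also contain $v_0$ from the copy of $Q$. Both $N$ and the $P_\ell$ are models of $\Omc$.

We claim that $q_w$ holds in $N$ at some element of $B$ iff $w$ is no witness. A satisfying assignment that extends $w$ gives a match by restriction. Conversely, a match selects an assignment $\alpha_v$ for each $v$, and these agree with $w$ and along edges. The vertices $v$ for which $\varphi_v$ mentions a given variable form a union of sets $\bigcup_j(V_{ij}\cup V_{ji})$. These sets are connected and pairwise intersecting, so all the $\alpha_v$ agree on that variable. They thus combine into a satisfying assignment that extends $w$.

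Since $Q_w$ is contained in one of the two copies in each $P_\ell$, (C1) follows. For (C2), take $\Imc_\ell=P_\ell$. The copy of $Q$ in $N$ gives (C2a). Let the $\ell$-th bit of $\dec(K)$ be $1$ iff $K$ mentions $X_{\ell,1}$. If $K\to(P_\ell,E_\ell)$ for all $\ell$, then by connectedness $K$ never mentions both $X_{\ell,0}$ and $X_{\ell,1}$. So $K$ maps to the padded $Q_w$ for $w=\dec(K)$, with all marked variables sent to $v_0$. If $w$ is no witness, the claim yields $K\to(N,B)$ and thus $K\to(\Mmc,B)$. This proves (C2b). The challenge can be constructed in time polynomial in $|H|$, $|\varphi|$, and $2^{\lceil|\varphi|/k\rceil}$.

\paragraph{Point~2 of Theorem~\ref{thm:cq}.}
If $\Omc$ is not convex, use the challenge of Section~\ref{sec:lower}, for which the graph of each $q^*_w$ is a tree. If $\Gmc$ has unbounded treewidth, use the above challenge with $k=|\varphi|$ and $H$ the $k\times k$ grid. It has polynomial size. The graph of $q_w^*$ consists of $R$ grids, each joined by one edge to a common vertex. It is planar and thus in $\Gmc$. In both cases, Lemma~\ref{lem:red} applies. \qed

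\paragraph{Theorem~\ref{thm:eth}.}
Fix $k$ and some $H\in\Gmc$ with a $k\times k$ grid minor. Use the above challenge with $R=1$. In this case we may omit $a$ and $c$ and take $u$ and $u_1$ as the distinguished individuals. The proof of Lemma~\ref{lem:amp} is unaffected, since it only ever sends $u$ to $u_1$. The target becomes $\exists e_1.q_w$, whose graph is $H$.

Proceed as in Lemma~\ref{lem:red}, with $\epsilon=1/(4m)$. If there is a witness, then with probability at least $3/4$ the learner returns a CQ that labels all examples correctly. By Lemma~\ref{lem:amp}, applied to a single disjunct, one of its blocks decodes to a witness. The total running time is $O(|\varphi|^{d}\,2^{d|\varphi|/k})$ for a constant $d$ that does not depend on $k$. Choose $k>d/\gamma$. \qed

\section{Proof of Theorem~\ref{thm:eli}}

Let $\Omc$ contain the following inclusions for $b\in\{0,1\}$:
\[
\begin{array}{llll}
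X\sqsubseteq L_b, & X\sqsubseteq\exists r.X_b, & X_b\sqsubseteq X, & X_b\sqsubseteq A_b,\\[1mm]
X_b\sqsubseteq\exists r^-.Y_b,\quad & Y_b\sqsubseteq L_b, & Y_b\sqsubseteq\exists r^-.Y,\quad & Y\sqsubseteq Y_b.
\end{array}
\]
The database $\{X(d)\}$ has the following model $\mathcal T$, which maps to all of its models with $d$ fixed. We describe only $r$ and the concept names $L_b,A_b$. The words $\alpha\in\{0,1\}^*$ form a tree with root $d$ and edges $r(\alpha,\alpha b)$. They all satisfy $L_0$ and $L_1$, and $\alpha b$ satisfies $A_b$. Each $\alpha b$ has one \emph{extra} $r$-predecessor, which satisfies $L_b$ but not $L_{1-b}$. That element is preceded by an infinite backward $r$-path of elements that satisfy $L_0$ and $L_1$.

List the variables of $\varphi$ as $z_1,\dots,z_p$, starting with $x_1,\dots,x_n$. The database $Q$ contains an $r$-path $v_0,\dots,v_p$, with $A_0(v_\ell)$ and $A_1(v_\ell)$ for $1\le\ell\le n$. For each clause $\kappa$, it also contains an $r$-path $\kappa_{-1},\kappa_0,\dots,\kappa_p$ with $\kappa_p=v_p$. For $1\le i\le p$, the individual $\kappa_{i-1}$ carries only $L_b$ if $z_i=b$ satisfies $\kappa$, and both $L_0$ and $L_1$ if $z_i$ does not occur in $\kappa$. Deleting $A_{1-w_\ell}(v_\ell)$ for all $\ell$ gives $Q_w$. With answer variable $v_0$, this is an ELIQ $q_w$.

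We claim that $q_w$ holds at $d$ in $\mathcal T$ iff $w$ is no witness. A match sends $v_p$ to a word $\alpha$ of length $p$ that begins with $w$. Follow the path of a clause $\kappa$ backwards from there. It has $p+1$ edges and $d$ has no predecessor, so it must leave the tree. That is, some $\kappa_{i-1}$ with $i\ge1$ is sent to the extra predecessor of $\alpha_1\cdots\alpha_i$. The labels permit this iff $z_i=\alpha_i$ satisfies $\kappa$, and the rest of the path can then always be mapped. So $q_w$ has a match through $\alpha$ iff $\alpha$ extends $w$ and satisfies $\varphi$.

Let $P_\ell$ consist of two disjoint copies of $Q$, one without $A_0(v_\ell)$ and the other without $A_1(v_\ell)$, with the copies of $v_0$ as entries. Let $N$ be the disjoint union of $\{X(d)\}$ and $Q$, with $B=\{d\}$ and $B^+=\{d,v_0\}$. Both $Q$ and the $P_\ell$ are models of $\Omc$. Each $P_\ell$ contains a copy of $Q_w$, so the claim gives (C1), with the model $\mathcal T\cup Q$ of $N$.

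For (C2), take $\Imc_\ell=P_\ell$, which clearly satisfies (C2a). Define levels in a marked query $K$ as in Section~\ref{sec:lower}, now counting $r$-atoms. Let the $\ell$-th bit of $\dec(K)$ be $1$ iff $A_1$ occurs at level $\ell$. Suppose that $K\to(P_\ell,E_\ell)$ for all $\ell$. Each of these homomorphisms uses one copy of $Q$ and sends the variables of level $i$ to individuals with index $i$. So $A_0$ and $A_1$ never occur at the same level, and $K$ maps to $Q_w$ for $w=\dec(K)$, with all marked variables sent to $v_0$. If $w$ is no witness, the claim gives $K\to(\mathcal T,B)$ and hence $K\to(\Mmc,B)$. This proves (C2b). All $q^*_w$ are ELIQs, and Lemma~\ref{lem:red} applies. \qed

\end{document}
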